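\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptionD}{Assumption D}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Sharp real-time oracle inequalities for Quantile Super Learning with dependent and non-stationary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The online Super Learner combines $K$ candidate forecasters using the convex weights that have performed best so far. Its known oracle inequalities evaluate the latest weights on past data and do not cover the forecasts issued along the way. We determine when these forecasts can be trusted under the quantile loss. Stationarity and margin conditions turn out to be neither sufficient nor necessary. Suppose instead that each outcome has conditional density at least $c$ between the smallest and largest candidate forecasts. Then, under arbitrary dependence, drift and misspecification, the regret after $T$ rounds is $O\big(c^{-1}K^2\log^3T/\log(K\log T)\big)$. For $K\ge3$ this is the exact worst-case order once $T$ exceeds a fixed power of $K$. For libraries of size $K=T^a$, the worst-case regret is sublinear if and only if $a<2/3$. For a fixed infinite convex library, noise guarantees sublinear regret if and only if the library is totally bounded in the supremum norm. The upper bound extends to Follow the Leader with general Lipschitz convex losses that are curved only in conditional expectation.
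\end{abstract}

\end{frontmatter}

\section{Introduction}

A forecaster who has several algorithms for predicting a quantile must decide, at each time, how to combine them. The simplest rule is to use the convex combination that would have done best on the data seen so far. This is the online Quantile Super Learner (QSL) of \citet{susmann2023}. It has no tuning parameter, and in their experiments it often did better than two standard methods for aggregating experts. They point out that it coincides with Follow the Leader, which fails on adversarial sequences, and they argue that a statistical model with a stationarity condition excludes those sequences. In this work we ask which statistical assumptions really make the rule safe, and how safe it then is.

The difficulty is already present for a single time series. At time $t$ the candidates announce a vector $p_t\in\R^K$ of forecasts of the $\alpha$-quantile of an outcome $Y_t$. A weight vector $\pi$ in the simplex $\Pi$ incurs the loss
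\[
\ell_t(\pi)=\rho_\alpha\big(Y_t-\ip{p_t}{\pi}\big),\qquad \rho_\alpha(u):=u\,(\alpha-\ind[u<0]),
\]
and the QSL uses a minimizer $\pi_t$ of $\ell_1+\dots+\ell_{t-1}$. Oracle inequalities for online Super Learning bound the risk that the \emph{final} weights $\pi_{T+1}$ would have had if they had been used at times $1,\dots,T$. These weights were not available at those times. What a user experiences, and what experiments report, is the loss of $\pi_t$ at time $t$. The corresponding oracle comparison is the regret
\begin{equation}\label{eq:regret}
\Reg_T:=\sum_{t=1}^T\ell_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi).
\end{equation}

We first observe that $\Reg_T$ can grow linearly under all the assumptions of \citet{susmann2023}. Our main result is that one different assumption is enough: the outcome should be noisy wherever the candidates disagree. If its conditional density there is at least $c$, then with high probability
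\[
\Reg_T\ \lesssim\ \frac1c\,\frac{K^2\log^3T}{\log(K\log T)} .
\]
Nothing else is required of the data or of the candidates. Although the rate looks unusual, a matching lower bound shows that each of its factors is correct.

We also find how large the library may be. Super Learning theory customarily allows $K=T^a$ candidates for any $a>0$. For the forecasts actually issued, the admissible range is exactly $a<2/3$. For a fixed infinite library, the dividing line is compactness in the supremum norm.

\paragraph{Prior Work}
The Super Learner of \citet{vdl2007} was adapted to dependent data by \citet{benkeser2018} and \citet{ecoto2021}, and to the quantile loss by \citet{susmann2023}. Their sequential guarantees are of the retrospective kind described above.

Follow the Leader is known to have logarithmic regret when each loss is curved \citep{cbl2006,hazan2007}, or when the decision set is curved and the average gradient stays away from zero \citep{huang2017}. Here the loss is piecewise linear and the decision set is a polytope. Existing stochastic analyses assume i.i.d.\ data, as for the newsvendor problem \citep{lyu2024}, or weak dependence and a gap between the experts \citep{ballarin2025}, or smoothed covariates and a well-specified model \citep{block2024}. The idea that randomness stabilizes the leader underlies Follow the Perturbed Leader \citep{kalai2005}, where the algorithm supplies the randomness.

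The assumption closest to ours is the stochastic exp-concavity used by \citet{wintenberger2021}. He shows that a tuned Online Newton Step has regret $O(K\log T)$, measured in conditional risks, for arbitrarily dependent data. \citet{sachs2022} exploit curvature in expectation with regularized gradient methods. Those algorithms are stable by design. To our knowledge, no sublinear regret bound was known for the unregularized empirical quantile risk minimizer under arbitrary drift and misspecification. The tools we borrow are credited in the appendix.

\paragraph{Outline}
Section~\ref{sec:finite} treats finite libraries and gives the upper bounds, a consequence for coverage, and the lower bounds. Section~\ref{sec:infinite} treats infinite libraries. Section~\ref{sec:discussion} discusses the results and their limits. All proofs are in the appendix.

\section{Finite-library setting}\label{sec:finite}

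Fix $\alpha\in(0,1)$, $K\ge2$, a filtration $(\F_t)_{t\ge0}$ and a finite set $\J$ of locations. At time $t$ we observe $\F_t$-measurable outcomes $(Y_{j,t}:j\in\J)$. The $\sigma$-field $\F_{t-1}$ contains everything known when they are forecast, including the current covariates. The candidates' forecasts of $Y_{j,t}$ form an $\F_{t-1}$-measurable vector $p_{j,t}\in\R^K$, so the candidates may be retrained in any way. We make one assumption.

\begin{assumptionD}[Noise Between the Candidates]
There is $c>0$ such that, almost surely, for all $j,t$ and all $\min_kp_{j,t,k}\le y<y'\le\max_kp_{j,t,k}$,
\[
\PP(y\le Y_{j,t}\le y'\mid\F_{t-1})\ge c\,(y'-y).
\]
\end{assumptionD}

The constant $c$ need not be known. The conditional laws may have atoms and heavy tails, and may change arbitrarily with the past. Dependence between locations is unrestricted. For example, Assumption D holds if the candidates are bounded and the outcomes are conditionally Gaussian, with bounded means and with variances bounded above and away from zero. Note that it forces the candidates' forecasts to lie within $1/c$ of each other.

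\subsection{Super Learner}

Let $\Pi$ be the simplex in $\R^K$, and set
\[
\ell_t(\pi):=\frac1{|\J|}\sum_{j\in\J}\rho_\alpha\big(Y_{j,t}-\ip{p_{j,t}}{\pi}\big),\qquad L_t:=\sum_{s=1}^t\ell_s,\qquad L_0:=0 .
\]

\paragraph{Discrete Super Learner}
At time $t$ the discrete QSL follows the candidate with the smallest past loss, breaking ties in favor of the smallest index.

\paragraph{Continuous Super Learner}
The continuous QSL issues the forecasts $\widehat q_{j,t}:=\ip{p_{j,t}}{\pi_t}$, where $\pi_t\in\Pi$ is $\F_{t-1}$-measurable and
\begin{equation}\label{eq:ftl}
L_{t-1}(\pi_t)\le\min_\Pi L_{t-1}+\tau_t
\end{equation}
for deterministic tolerances $\tau_t\ge0$. We call it \emph{exact} if all $\tau_t$ are zero. Ties may be broken in any way. The tolerances cover versions that search a finite grid of weights: a grid of $\ell^1$-mesh $t^{-2}$ gives $\tau_t=1/(ct)$. The regret is defined by \eqref{eq:regret}.

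Two simple examples explain why we need both Assumption D and convex weights. The first is the textbook counterexample to Follow the Leader, placed inside a statistical model.

\begin{proposition}\label{prop:examples}
Let $|\J|=1$ and $K=2$, and let the outcomes be i.i.d.\ uniform on $[0,1]$. Assumptions B1--B6 of \citet{susmann2023} then hold, with their bound $C_0$ equal to $2$.
\begin{enumerate}[label=(\alph*),nosep]
\item There are deterministic candidates with values in $[0,2]$ for which the discrete and the exact continuous QSL have $\Reg_T\ge(1-\alpha)(T-1)/2$.
\item There are candidates satisfying Assumption D with $c=1$ for which the discrete QSL has $\E[\Reg_T]\ge(1-\alpha)^2T/4$.
\end{enumerate}
\end{proposition}

\subsection{Oracle Inequalities}

Throughout, $C$ denotes a universal constant, and $\lesssim$ hides one.

\begin{theorem}[Real-time oracle inequality]\label{thm:upper}
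Under Assumption D, for every $T\ge3$ the continuous QSL satisfies
\[
\Reg_T\le\frac Cc\min\left\{\frac{K^2\log^3T}{\log(K\log T)},\ K^{3/4}\,T^{1/2}\log^{3/2}T\right\}+2\sum_{t=1}^T\tau_t
\]
with probability at least $1-2T^{-2}$. The same bound holds for $\E[\Reg_T]$.
\end{theorem}

The inequality has leading constant one, and it is uniform in $\alpha$ and $|\J|$. For fixed $K$, the average loss of the forecasts issued by the exact QSL exceeds that of the best convex combination in hindsight by $O(\log^3T/T)$.

The first term of the minimum comes from a general fact about Follow the Leader. For a convex loss $\ell_t$, define the \emph{midpoint gap}
\[
\Delta_t(\theta,\theta'):=\ell_t(\theta)+\ell_t(\theta')-2\ell_t\Big(\frac{\theta+\theta'}2\Big)\ge0 .
\]

\begin{theorem}[Curvature in expectation suffices]\label{thm:general}
Let $\Theta\subset\R^d$ be compact and convex with nonempty interior, and let $\kappa\in(0,1]$. For each $t$, let $\ell_t$ be an $\F_t$-measurable convex function on $\Theta$ and let $\|\cdot\|_t$ be an $\F_{t-1}$-measurable seminorm. Assume that, for all $\theta,\theta'\in\Theta$,
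\[
|\ell_t(\theta)-\ell_t(\theta')|\le\|\theta-\theta'\|_t\le1,\qquad
\E[\Delta_t(\theta,\theta')\mid\F_{t-1}]\ge\kappa\|\theta-\theta'\|_t^2 .
\]
Let $(\theta_t)$ satisfy \eqref{eq:ftl}, and define its regret by \eqref{eq:regret}, with $\Theta$ in place of $\Pi$. Then for $T\ge3$, with probability at least $1-T^{-2}$,
\[
\Reg_T\le\frac C\kappa\,\frac{d^2\log^3T}{\log(2d\log T)}+2\sum_{t=1}^T\tau_t .
\]
\end{theorem}

The seminorms may be degenerate, so no eigenvalue or excitation condition is involved. This matters for ensembles, whose members are often nearly collinear.

Because Theorem~\ref{thm:upper} concerns the issued forecasts, it also controls their coverage. Let $\Phi_{j,t}$ be the conditional distribution function of $Y_{j,t}$ given $\F_{t-1}$, and let $q^*_{j,t}$ be its smallest $\alpha$-quantile. The conditional excess risk of a forecast $q$ is $\mathcal E_{j,t}(q):=\int_{q^*_{j,t}}^q(\Phi_{j,t}(y)-\alpha)\,dy$.

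\begin{corollary}[Conditional coverage]\label{cor:coverage}
Suppose that Assumption D holds and that every $\Phi_{j,t}$ is $\bar c$-Lipschitz. Then
\[
\frac1{T|\J|}\sum_{t\le T,\,j}\E\big[(\Phi_{j,t}(\widehat q_{j,t})-\alpha)^2\big]
\le2\bar c\left(\inf_{\pi\in\Pi}\frac1{T|\J|}\sum_{t\le T,\,j}\E\big[\mathcal E_{j,t}(\ip{p_{j,t}}\pi)\big]+\frac{\E[\Reg_T]}T\right).
\]
\end{corollary}

Consider a prediction interval formed from two QSLs. Its conditional coverage error is at most the sum of the errors $|\Phi_{j,t}(\widehat q_{j,t})-\alpha|$ at its two ends. For fixed $K$ and exact QSLs, this error therefore vanishes on average whenever, at each end, some convex combination of the candidates has vanishing average excess risk.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $|\J|=1$ and let the outcomes be i.i.d.\ uniform on $[0,1]$. There are constants $c_\alpha>0$ and $T_\alpha$, depending only on $\alpha$, with the following property. In each case below there are $K$ candidates, given by deterministic $[0,1]$-valued functions of the past outcomes, for which every exact continuous QSL satisfies the stated bound.
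\begin{enumerate}[label=(\alph*)]
\item For $K\ge2$ and $T\ge1$: $\quad\E[\Reg_T]\ge c_\alpha\min\{T,K^{3/2}\}$.
\item For $K\ge3$ and $T\ge\max\{K^{70},T_\alpha\}$: $\quad\displaystyle\E[\Reg_T]\ge c_\alpha\frac{K^2\log^3T}{\log(K\log T)}$.
\end{enumerate}
\end{theorem}

These examples satisfy Assumption D with $c=1$, and rescaling them gives any other value of $c$. Let $\mathcal W(K,T,c)$ be the supremum of $\E[\Reg_T]$ over all exact continuous QSLs and all processes and candidates satisfying Assumption D. Theorems~\ref{thm:upper} and~\ref{thm:lower} immediately give the following.

\begin{corollary}[Exact rate and critical library size]\label{cor:exact}
For $K\ge3$ and $T\ge\max\{K^{70},T_\alpha\}$,
\[
\mathcal W(K,T,c)\asymp\frac1c\,\frac{K^2\log^3T}{\log(K\log T)},
\]
with constants depending only on $\alpha$. Moreover, for $a>0$, we have $\mathcal W(\lceil T^a\rceil,T,c)=o(T)$ if and only if $a<2/3$.
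\end{corollary}

\section{Infinite-library setting}\label{sec:infinite}

Now let the library be a nonempty convex set $\Psi$ of measurable functions from a covariate space $\mathcal X$ to $[0,1]$. We assume that $\Psi$ is closed in the topology of pointwise convergence. It is then compact in that topology, so empirical risk minimizers exist.

We observe one series $(X_t,Y_t)$, with $X_t$ being $\F_{t-1}$-measurable, and set $\ell_t(\psi):=\rho_\alpha(Y_t-\psi(X_t))$. The Super Learner issues an $\F_{t-1}$-measurable forecast $\psi_t(X_t)$, where $\psi_t$ minimizes $L_{t-1}$ over $\Psi$. Its regret is taken with respect to $\Psi$. Call the process \emph{noisy} if, for some $c>0$ and all $t$, the conditional law of $Y_t$ given $\F_{t-1}$ is at least $c$ times Lebesgue measure on $[0,1]$.

\begin{theorem}[Characterization of safe libraries]\label{thm:compact}
The following hold however ties are broken.
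\begin{enumerate}[label=(\alph*),nosep]
\item If $\Psi$ is totally bounded in the supremum norm, then $\Reg_T/T\to0$ almost surely and in expectation for every noisy process.
\item Otherwise there is a noisy process with $\liminf_T\E[\Reg_T]/T>0$. It can be chosen so that the law of $Y_t$ given $\F_{t-1}$ is a fixed kernel evaluated at $X_t$, whose $\alpha$-quantile function belongs to $\Psi$.
\end{enumerate}
\end{theorem}

Thus H\"older balls on a cube are safe, while the class of nondecreasing functions on an interval is not. Neither is the class $x\mapsto(1+\ip\theta x)/2$, with $\theta$ and $x$ in the unit ball of an infinite-dimensional Hilbert space. On that class, online gradient descent has regret $O(\sqrt T)$ for every sequence \citep{zinkevich2003}.

\section{Discussion}\label{sec:discussion}

The intuition of \citet{susmann2023}, that a statistical model protects Follow the Leader, is correct for the continuous Super Learner. The protection comes from noise in the region where the candidates disagree, and stationarity plays no part in it. Every outcome that falls between two forecasts adds a kink to the cumulative loss. These kinks act as a regularizer whose strength and shape adapt to the data.

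The protection has a price. Explicitly regularized methods such as exponentiated gradient have regret $O(\sqrt{T\log K})$ for bounded forecasts \citep{cbl2006}, so they tolerate libraries of any polynomial size. The continuous QSL can fail with $T^{2/3}$ candidates. Our results thus support the untuned rule for small libraries and favor regularization for very large ones.

Some questions remain open. The exponent $70$ in Theorem~\ref{thm:lower}(b) has not been optimized, and we have not determined the worst-case regret for intermediate horizons $K^{3/2}\ll T\ll K^{70}$, or its exact order for $K=2$. The lower bounds use candidates or covariates that react to past outcomes, and better rates may hold when these are fixed in advance. Finally, Corollary~\ref{cor:coverage} needs a library that can approximate the true quantile, so it does not replace conformal post-processing under misspecification.

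\appendix
\section{Theoretical Background and Proofs}

\subsection{Finite-library setting: upper bounds}

We begin in the setting of Theorem~\ref{thm:general}. Let $\theta_t^*$ minimize $L_t$, and put
\[
r_t:=L_t(\theta_t)-\min L_t\ge0,\qquad w_t:=\|\theta_t-\theta_t^*\|_t\le1 .
\]
The first part of the next lemma is the usual telescoping argument for Follow the Leader. The lemma does not use finite dimensionality.

\begin{lemma}\label{lem:decomp}
We have $\Reg_T\le\sum_{t\le T}r_t$, with equality if all $\tau_t$ are zero. Moreover,
\[
\sum_{s\le t}\Delta_s(\theta_t,\theta_t^*)\le r_t\le\tau_t+w_t .
\]
\end{lemma}

\begin{proof}
We have $\ell_t(\theta_t)=L_t(\theta_t)-L_{t-1}(\theta_t)\le r_t+\min L_t-\min L_{t-1}$, with equality if $\tau_t=0$. Summing gives the first claim. The sum of the midpoint gaps equals $L_t(\theta_t)+L_t(\theta_t^*)-2L_t((\theta_t+\theta_t^*)/2)$, which is at most $r_t$ because $\theta_t^*$ is a minimizer. Finally, $r_t=[L_{t-1}(\theta_t)-L_{t-1}(\theta_t^*)]+[\ell_t(\theta_t)-\ell_t(\theta_t^*)]\le\tau_t+w_t$.
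\end{proof}

Call a round $t\le T$ \emph{active} if $w_t>\tau_t$. By the lemma,
\begin{equation}\label{eq:active}
\Reg_T\le2\sum_{t\le T}\tau_t+2\sum_{t\text{ active}}w_t,
\qquad\text{and}\qquad
\sum_{s\le t}\Delta_s(\theta_t,\theta^*_t)\le2w_t\ \text{ for active }t.
\end{equation}
Midpoint gaps are nonnegative and contain no linear part. As in the small-ball method \citep{mendelson2015}, we only need their lower tail.

\begin{lemma}\label{lem:tail}
Let $\xi_s$ be $\F_s$-measurable and let $a_s,b_s\ge0$ be $\F_{s-1}$-measurable, with $0\le\xi_s\le b_s$ and $\E[\xi_s\mid\F_{s-1}]\ge a_sb_s$. For $\mu,x>0$, with probability at least $1-e^{-x}$,
\[
\sum_{s\le t}a_s\min\{1,\mu b_s\}\le2\mu\sum_{s\le t}\xi_s+2x\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
If $b_s>0$, convexity gives $e^{-\mu\xi_s}\le1-(\xi_s/b_s)(1-e^{-\mu b_s})$. Since $1-e^{-u}\ge\frac12\min\{1,u\}$,
\[
\E[e^{-\mu\xi_s}\mid\F_{s-1}]\le\exp\big(-\tfrac12a_s\min\{1,\mu b_s\}\big).
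\]
This also holds if $b_s=0$. Hence $\exp\sum_{s\le t}(\frac12a_s\min\{1,\mu b_s\}-\mu\xi_s)$ is a nonnegative supermartingale started at $1$. It ever exceeds $e^x$ with probability at most $e^{-x}$.
\end{proof}

For $\mu\ge1$, define the increasing and $2$-Lipschitz function
\[
h_\mu(u):=u\min\{1,\mu u\}=\frac{u^2}{\max\{u,1/\mu\}},\qquad u\ge0 .
\]
Let $B:=\Theta-\Theta$ and $D:=\lceil30\,d\log T\rceil$.

\begin{lemma}\label{lem:uniform}
With probability at least $1-T^{-2}$, for all $t,\mu\in\{1,\dots,T\}$ and all $\theta,\theta'\in\Theta$,
\[
\kappa\sum_{s\le t}h_\mu(\|\theta-\theta'\|_s)\le2\mu\sum_{s\le t}\Delta_s(\theta,\theta')+D .
\]
\end{lemma}

\begin{proof}
In the norm with unit ball $B$, the set $\Theta$ contains a $T^{-2}$-net of at most $(3T^2)^d$ points. The Lipschitz condition gives $\Delta_s(\theta,\theta')\le\|\theta-\theta'\|_s$. For each $\mu$ and each pair of net points, apply Lemma~\ref{lem:tail} with
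\[
\xi_s=\Delta_s(\theta,\theta'),\quad b_s=\|\theta-\theta'\|_s,\quad a_s=\kappa b_s,\quad x=\log\big(T^3(3T^2)^{2d}\big)\le9d\log T,
\]
and take a union bound. Replacing an arbitrary pair by its nearest net points changes each $\Delta_s$, and each $h_\mu(\|\theta-\theta'\|_s)$, by at most $4T^{-2}$. The total error is at most $T(8\mu+4)T^{-2}\le10$, and $18d\log T+10\le D$.
\end{proof}

The next lemma sums the widths of shrinking sets, in the spirit of \citet{russo2013}. Its proof is the log-determinant argument \citep{lai1982,hazan2007}, with a reweighting similar to online Lewis weights \citep{woodruff2023}.

\begin{lemma}\label{lem:width}
Let $H\ge1$ and $1\le\mu\le T$. Put
\[
V_t:=\Big\{v\in B:\sum_{s\le t}h_\mu(\|v\|_s)\le H\Big\},\qquad\omega_t:=\max_{v\in V_t}\|v\|_t .
\]
Then $\sum_{t\le T}h_\mu(\omega_t)\le2Hd\log(1+T^2)$.
\end{lemma}

\begin{proof}
By John's theorem, we may choose coordinates in which $B$ lies between the centered Euclidean balls of radii $d^{-1/2}$ and $1$. Let $v_t\in V_t$ attain $\omega_t$. By the Hahn--Banach theorem there is $g_t\in\R^d$ with $\ip{g_t}{v_t}=\omega_t$ and $|\ip{g_t}v|\le\|v\|_t$ for all $v$. Since $\|\cdot\|_t\le1$ on $B$, the Euclidean norm of $g_t$ is at most $\sqrt d$. Set
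\[
\bar\omega_s:=\max\{\omega_s,1/\mu\},\qquad A_t:=\mathrm{Id}+\sum_{s\le t}g_sg_s^\top/\bar\omega_s .
\]
For $s\le t$ we have $v_t\in V_s$, so $\|v_t\|_s\le\omega_s$, and therefore $\ip{g_s}{v_t}^2/\bar\omega_s\le h_\mu(\|v_t\|_s)$. Hence $v_t^\top A_tv_t\le1+H\le2H$. By the Cauchy--Schwarz inequality,
\[
h_\mu(\omega_t)=\frac{\ip{g_t}{v_t}^2}{\bar\omega_t}\le2H\,\frac{g_t^\top A_t^{-1}g_t}{\bar\omega_t}
=2H\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le2H\log\frac{\det A_t}{\det A_{t-1}} .
\]
Sum over $t$, and use $\det A_T\le(\operatorname{tr}A_T/d)^d\le(1+T\mu)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Work on the event of Lemma~\ref{lem:uniform}, and let $m:=\lfloor\log T/\log D\rfloor$. Fix $1\le i\le m$ and put $\mu=D^i\le T$. Consider the active rounds with $1/\mu<w_t\le D/\mu$. For such a round, \eqref{eq:active} and Lemma~\ref{lem:uniform} show that $\theta_t-\theta_t^*\in V_t$ with $H=5D/\kappa$. Thus $w_t\le\omega_t=h_\mu(\omega_t)$. By Lemma~\ref{lem:width}, the $w_t$ of these rounds sum to at most $10\kappa^{-1}Dd\log(1+T^2)$.

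The active rounds not covered by any $i$ have $w_t\le D^{-m}<D/T$. Therefore
\[
\sum_{t\text{ active}}w_t\le D+\frac{10\,Dd\log(1+T^2)\log T}{\kappa\log D}\lesssim\frac{d^2\log^3T}{\kappa\log(2d\log T)},
\]
and \eqref{eq:active} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After multiplying outcomes, forecasts and tolerances by $c$, we may assume $c=1$. The entries of each $p_{j,t}$ then lie within $1$ of each other. In particular $\Reg_T\le T$, so the bound in expectation follows from the bound in probability.

\emph{First bound.} View $\Pi$ inside its affine hull, so that $d=K-1$, and put $\|v\|_t:=|\J|^{-1}\sum_j|\ip{p_{j,t}}v|$. Since $\rho_\alpha(u)-|u|/2$ is linear, for $q\le q'$ we have
\begin{equation}\label{eq:tent}
\rho_\alpha(y-q)+\rho_\alpha(y-q')-2\rho_\alpha\Big(y-\frac{q+q'}2\Big)=\big(\min\{y-q,\,q'-y\}\big)_+ .
\end{equation}
The right-hand side is supported on $[q,q']$ and has integral $(q'-q)^2/4$. By Assumption D and Jensen's inequality over $j$, Theorem~\ref{thm:general} applies with $\kappa=1/4$.

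\emph{Second bound.} We may assume $K\le T$, since the bound is trivial otherwise. We claim that on the event of Lemma~\ref{lem:uniform}, outside a further event of probability $T^{-2}$, for all $t\le T$ and $\pi,\pi'\in\Pi$,
\begin{equation}\label{eq:claim}
\sum_{s\le t}\Delta_s(\pi,\pi')\le2\quad\Longrightarrow\quad\sum_{s\le t}\|\pi-\pi'\|_s^2\lesssim\sqrt K\log^2T .
\end{equation}
Given the claim, \eqref{eq:active} and Lemma~\ref{lem:width} with $\mu=1$ yield $\sum_{t\text{ active}}w_t^2\lesssim K^{3/2}\log^3T$. The Cauchy--Schwarz inequality then finishes the proof.

To prove the claim we use Maurey's sampling argument \citep{pisier1981} at several scales. For a property of pairs $(j,s)$, let $N_t(\cdot)$ be the number of pairs with $s\le t$ that have it, divided by $|\J|$. Fix a scale $\varepsilon=2^iK^{-1/2}\le1$, with $i\ge0$ an integer, and let $k:=\lceil\log(2T)/(2\varepsilon^2)\rceil$. Let $\Pi_k$ be the set of averages of $k$ vertices of $\Pi$, so that $|\Pi_k|\le K^k$.

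Given $\tilde\pi,\tilde\pi'\in\Pi_k$, call $(j,s)$ \emph{wide} if their two forecasts of $Y_{j,s}$ differ by at least $6\varepsilon$. Call it a \emph{hit} if, in addition, $Y_{j,s}$ is within $\varepsilon$ of the midpoint of these forecasts. A wide pair is a hit with conditional probability at least $2\varepsilon$. Apply Lemma~\ref{lem:tail} to the fraction of hits at time $s$, with $b_s=\mu=1$ and $x=2k\log K+3\log T$. There are at most $T$ scales. So with probability at least $1-T^{-2}$, for all scales, all $\tilde\pi,\tilde\pi'$ and all $t$,
\begin{equation}\label{eq:wide}
\varepsilon N_t(\text{wide})\le N_t(\text{hit})+x .
\end{equation}

Now let $\pi,\pi',t$ satisfy the hypothesis of \eqref{eq:claim}, and write $z_{j,s}:=|\ip{p_{j,s}}{\pi-\pi'}|$. Average $k$ vertices drawn independently from $\pi$. By Hoeffding's inequality, any given forecast of this average differs from that of $\pi$ by more than $\varepsilon$ with probability at most $1/T$. The same is true for $\pi'$. Hence there are $\tilde\pi,\tilde\pi'\in\Pi_k$ whose forecasts are within $\varepsilon$ of those of $\pi,\pi'$, except on a set of pairs with $N_t\le2$.

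Outside that set, a pair with $z_{j,s}\ge8\varepsilon$ is wide, and at a hit the quantity \eqref{eq:tent} for $\pi,\pi'$ is at least $\varepsilon$. Thus $N_t(\text{hit})\le2+2/\varepsilon$, and \eqref{eq:wide} gives
\[
N_t(z_{j,s}\ge8\varepsilon)\le2+\frac{2+2/\varepsilon+x}\varepsilon\lesssim\varepsilon^{-3}\log^2T .
\]
Summing over the ranges $8\varepsilon\le z_{j,s}<16\varepsilon$, we obtain
\begin{equation}\label{eq:large}
\sum_{s\le t}\frac1{|\J|}\sum_jz_{j,s}^2\,\ind\big[z_{j,s}\ge8K^{-1/2}\big]\lesssim\sqrt K\log^2T .
\end{equation}

If $\|\pi-\pi'\|_s\ge16K^{-1/2}$, then at least half of $\|\pi-\pi'\|_s$ comes from the terms with $z_{j,s}\ge8K^{-1/2}$. In that case $\|\pi-\pi'\|_s^2$ is at most four times the $s$-th summand in \eqref{eq:large}. For the other times $s$, take $\mu=\lceil\sqrt K\rceil$ and note that $\|\pi-\pi'\|_s^2\le16K^{-1/2}h_\mu(\|\pi-\pi'\|_s)$. By Lemma~\ref{lem:uniform}, these times contribute at most $64K^{-1/2}(4\mu+D)\lesssim\sqrt K\log T$. This proves \eqref{eq:claim}.
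\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Since $\Phi_{j,t}$ is nondecreasing and $\bar c$-Lipschitz, with $\Phi_{j,t}(q^*_{j,t})=\alpha$, we have $\mathcal E_{j,t}(q)\ge(\Phi_{j,t}(q)-\alpha)^2/(2\bar c)$. For fixed $\pi$, conditioning on $\F_{t-1}$ gives
\[
\frac1{|\J|}\sum_{t\le T,\,j}\E\big[\mathcal E_{j,t}(\widehat q_{j,t})-\mathcal E_{j,t}(\ip{p_{j,t}}\pi)\big]=\sum_{t\le T}\E[\ell_t(\pi_t)-\ell_t(\pi)]\le\E[\Reg_T].
\]
Combining the two inequalities proves the result.
\end{proof}

\subsection{Finite-library setting: lower bounds}

Here $|\J|=1$, and $Y_t$ is uniform on $[0,1]$ and independent of $\F_{t-1}$. For an exact QSL, Lemma~\ref{lem:decomp} gives $\Reg_T=\sum_tr_t$ with every $r_t\ge0$. Regret, once incurred, is therefore never recovered, and we may spend rounds on preparing the cumulative loss.

We repeatedly use the following consequence of optional stopping. Suppose a nonnegative process starts at $V$ and, until it is stopped, decreases by at least $\gamma$ per step in conditional expectation. Then the expected number of steps is at most $V/\gamma$.

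\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Take $p_1=(1,3/2)$, $p_t=(2,1)$ for even $t$, and $p_t=(1,2)$ for odd $t\ge3$. All forecasts are above the outcomes, so the losses are linear in $\pi$. The difference between the candidates' cumulative losses alternates between $\pm(1-\alpha)/2$. Hence the two Super Learners agree for $t\ge2$, and $r_t=(1-\alpha)/2$ for those $t$.

(b) Let the candidate about to be selected forecast $1$, and let the other forecast $\alpha$. The forecast $1$ has excess risk $(1-\alpha)^2/2$. The discrete QSL pays this amount in every round, while the two candidates pay half of it on average.
\end{proof}

For Theorem~\ref{thm:lower} we may assume $\alpha\le1/2$, by the reflection $y\mapsto1-y$. We set $b:=9/10$ and $\sign(0):=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The idea is to keep the cumulative loss flat on a polytope, and to show that this polytope stays wide for about $K^{3/2}$ rounds.

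Let $d:=\lfloor K/2\rfloor$. At time $t$ we choose $x_t\in\{-1,1\}^d$ and $\lambda_t\in[-1,1]$. The candidates forecast $b\pm\lambda_tx_{t,i}/10$ for $i\le d$, and a remaining candidate, if any, forecasts $b$. The convex combinations are then $b+\lambda_t\ip{x_t}\theta/10$, with $\theta$ in the unit ball $B_1$ of $\ell^1_d$. The gradient of $\ell_t$ at $\theta=0$ is $\lambda_t(\ind[Y_t<b]-\alpha)x_t/10$.

\emph{Stages.} Time is divided into stages, and $x_t$ is constant within each. Let $g$ be the running sum of $\lambda_s(\ind[Y_s<b]-\alpha)$ over the current stage. The first round of a stage uses $\lambda=1$. Later rounds use $\lambda=-\sign(g)\min\{1,|g|/(1-\alpha)\}$, and the stage ends when $g=0$.

After the first round, $|g|+\ind[g\ne0]$ is at most $2$. In each later round it falls by at least $1/2$ with probability $0.9$, and otherwise rises by at most $1/2$. So a stage lasts at most $1+2/0.4=6$ rounds in conditional expectation. Let $t_k$ be the end of stage $k$, with $t_0=0$.

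Put $U_s:=10|Y_s-b|$ and
\[
\mathcal C_t:=\{\theta\in\R^d:|\ip{x_s}\theta|\le U_s\text{ for all }s\le t\}.
\]
The function $L_t$ is affine on $\mathcal C_t$, which is almost surely a neighborhood of $0$. For $t=t_k$ its gradient there vanishes. By convexity, every point of $\mathcal C_{t_k}\cap B_1$ minimizes $L_{t_k}$.

\emph{Width of the polytope.} We use a Gaussian comparison in the style of \citet{gluskin1989}. Let $\zeta$ be a standard Gaussian vector in $\R^d$, and let $\varphi(u):=-\log\PP(|\zeta_1|\le u)$, which is integrable on $(0,\infty)$. Call $t$ \emph{open} if $\sum_{s\le t}\varphi(\sqrt d\,U_s)\le d$. Since $U_s$ has density at most $1/5$, we have $\E[\varphi(\sqrt d\,U_s)]\le C_1/\sqrt d$ for a universal $C_1$. By Markov's inequality, with probability at least $3/4$ all times $t\le d^{3/2}/(4C_1)$ are open.

The inequality of \citet{sidak1967} states that $\PP(|\xi_s|\le u_s\text{ for all }s)\ge\prod_s\PP(|\xi_s|\le u_s)$ for every centered Gaussian vector $(\xi_s)$. At an open time, with the data held fixed, it gives $\PP(\zeta/d\in\mathcal C_t)\ge e^{-d}$. On the other hand, bounding the Gaussian density by its maximum,
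\[
\PP\Big(\sum_i|\zeta_i|\le\frac d{10}\Big)\le(2\pi)^{-d/2}\frac{(d/5)^d}{d!}\le\Big(\frac e{5\sqrt{2\pi}}\Big)^d<e^{-d}.
\]
So the symmetric convex set $\mathcal C_t$ contains points $\pm\theta^\circ$ of $\ell^1$-norm $1/10$. If $t_k$ is open, we use for stage $k+1$ the lexicographically first sign vector $x$ with $\ip x{\theta^\circ}=1/10$ for such a point. Otherwise we use $x=(1,\dots,1)$.

\emph{Regret.} Suppose $t_k$ is open, and let $q$ be the QSL's forecast at time $t=t_k+1$. The points $\pm\theta^\circ$ also minimize $L_{t-1}$, and they forecast $b\pm0.01$. Hence
\[
r_t\ge\rho_\alpha(Y_t-q)-\min_\pm\rho_\alpha(Y_t-b\pm0.01).
\]
This is at least $\alpha/100$ if $q\ge b$ and $Y_t\le0.89$, and also if $q\le b$ and $Y_t\ge0.91$. So $\E[r_t\mid\F_{t-1}]\ge9\alpha/10^4$.

By Markov's inequality, $\PP(t_k\le24k)\ge3/4$. Hence, for each $k\ge0$ with $24k\le\min\{T-1,d^{3/2}/(4C_1)\}$, the time $t_k$ is open and less than $T$ with probability at least $1/2$. Summing over these $k$ proves the bound.
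\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The leader jumps across a gap between kinks whenever the slope inside the gap changes sign. Making it oscillate until an outcome lands in the gap yields a constant amount of regret. We use half of the coordinates for such oscillations. The other half shift groups of kinks, so that unusually large gaps in all the groups line up.

\emph{Parameters.} Let
\[
I:=\Big\lfloor\frac{\log_2T}{22}\Big\rfloor,\quad M:=2^I,\quad G:=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad\varepsilon:=2^{-10},\quad\eta:=M^{-9}.
\]
Let $\Lambda$ be the least power of two with $\Lambda\ge10GI^2/\alpha$, and put
\[
N:=\lfloor I/\log_2\Lambda\rfloor,\qquad P:=G^2I^2N,\qquad\A:=\{kM^{-5}:k=0,\dots,M-1\}.
\]
By the choice of $T_\alpha$, we may take $M$ as large as needed in terms of $\alpha$. Since $T\ge K^{70}$, we then have $K\le M^{1/3}$, $N\ge1$ and $P\le M$. Also, $P$ is at least a positive function of $\alpha$ times $K^2\log^3T/\log(K\log T)$. It therefore suffices to construct $P$ disjoint \emph{episodes}, each contributing at least $\alpha\varepsilon/1280$ to $\E[\Reg_T]$.

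Use the coordinates $\theta_k:=(\pi_k-1/K)/20$ for $k\le K-1$. The image $\Theta$ of $\Pi$ contains the centered cube of half-side $1/(20K^2)\ge1/M$. In round $t$ we choose a sign $\sigma_t$ and a vector $u_t$ of $\ell^1$-norm at most $2$, and we let the forecast of $\theta$ be $b+\sigma_t\ip{u_t}\theta$. This is an affine function of $\pi$ with values in $[0.8,1]$, so its values at the vertices define admissible candidates. We regard $L_t$ as a convex function on all of $\R^{K-1}$.

Put $Z_t:=\sigma_t(Y_t-b)$. The loss $\ell_t$ has its kink where $\ip{u_t}\theta=Z_t$. Given the past, $Z_t$ has density $1$ on $[-1/20,1/20]$, whichever sign is chosen.

\emph{Pinning a coordinate.} To \emph{pin} coordinate $k$ at $a\in\A$, we play rounds in which $u_t$ is the basis vector $e_k$. The first time $k$ is pinned, we begin with $M^{20}$ rounds with $\sigma_t=1$. Let $Q_k(\theta_k)$ be the sum of the losses of all pinning rounds of $k$ so far. Its slope jumps by $1$ at each of the corresponding $Z_s$. As long as $|Q_k'(a)|>1$, we play a further round with $\sigma_t=-\sign Q_k'(a)$.

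Each further round lowers $|Q_k'(a)|$ in conditional expectation by $b+\sigma_ta-\alpha\ge1/4$. Let $\nu_h$ be the total number of pinning rounds of $k$ after its $h$-th pinning. Then $\E[\nu_1]\le5M^{20}$. At the start of a later pinning, $|Q_k'(a)|$ is at most one plus the number of earlier pinning rounds of $k$ with $Z_s\in[0,M^{-4}]$. By Wald's identity,
\[
\E[\nu_{h+1}]\le(1+4M^{-4})\,\E[\nu_h]+4 .
\]
No coordinate will be pinned more than $M$ times, so each uses at most $6M^{20}$ pinning rounds in expectation.

Call $k$ \emph{sound} if, for every $a\in\A$, each of $(a-\eta,a)$ and $(a,a+\eta)$ contains at least $M^{10}+1$ of the $Z_s$ from its first $M^{20}$ pinning rounds. These counts are binomial with mean $M^{11}$. By Chebyshev's inequality and a union bound, all coordinates that are ever pinned are sound with probability at least $1-1/M$.

If a sound coordinate $k$ was last pinned at $a$, then $Q_k$ has slope at least $M^{10}$ to the right of $a+\eta$, and at most $-M^{10}$ to the left of $a-\eta$. The schedule below has at most $M^{10}$ rounds other than pinning rounds, and their losses are $1$-Lipschitz in each coordinate. Therefore
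\begin{equation}\label{eq:clip}
\text{moving $\theta_k$ to the nearest point of $[a-\eta,a+\eta]$ does not increase $L_t(\theta)$.}
\end{equation}

\emph{Episodes.} Choose $G$ \emph{main} coordinates and $G$ other, \emph{auxiliary}, coordinates. The schedule consists of four nested loops. From the outside in, they run over the main coordinate $m$, the \emph{level} $l=1,\dots,N$, the index $i=1,\dots,I$, and the auxiliary coordinate $g$. For each quadruple we run $I$ episodes, which makes $P$ in all. An episode has parameters
\[
\delta:=2^{-i}/M,\qquad v_l:=\Lambda^lM^{-5},\qquad x:=v_l\delta,\qquad n:=\frac\varepsilon{x\delta}.
\]
It consists of $n$ \emph{main rounds} with $u_t=xe_m+e_g$. Write $x_s,g_s$ for the values of $x,g$ in main round $s$. We have $M^{-2}\le\delta\le1/(2M)$ and $M^{-5}\le v_l\le M^{-4}$. So $n$ is a power of two between $1$ and $M^9$. Moreover, for any main round $s$ and the $\delta$ of any episode,
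\begin{equation}\label{eq:sizes}
\eta\le x_s\delta\le M^{-6}/4 .
\end{equation}
From now on, sums over main rounds involve only the current main coordinate $m$.

Before each episode we choose targets, using its value of $\delta$. Call $a\in\A$ \emph{clean} for an auxiliary coordinate $g'$ if $|Z_s-a|>2x_s\delta$ for all earlier main rounds $s$ of the current level with $g_s=g'$. Let the target $a_{g'}$ be the smallest clean point, or $0$ if there is none. We pin every auxiliary coordinate at its target. Call a main round $s$ \emph{close} if $|Z_s-a_{g_s}|\le2x_s\delta$.

With the current targets, define
\[
S_t:=\sum_{\text{main }s\le t}\sigma_sx_s\big(\ind[Y_s<b+\sigma_sa_{g_s}]-\alpha\big).
\]
This is the slope of $L_t$ in $\theta_m$ when $\theta_m=0$ and the auxiliary coordinates are at their targets. During the episode we play $\sigma_t=-\sign S_{t-1}$.

After the last episode of $m$, we pin $m$ at $0$. After the whole schedule, all candidates forecast $b$. The expected length of the schedule is at most $6KM^{20}+M^{10}\le M^{21}$. Since $T\ge M^{22}$, it ends by time $T$ with probability at least $1-1/M$.

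Main rounds occur at almost surely finite predictable times, and their parameters follow a deterministic schedule. Hence their variables $Z_s$, censored outside $[-1/20,1/20]$, are i.i.d. Now fix one episode.

\emph{Step 1: a large gap is available.} For an auxiliary coordinate $g'$, the earlier main rounds of the current level with $g_s=g'$ satisfy
\[
\sum_sx_s\le I\sum_{i'\le i}\varepsilon2^{i'}M\le2I\varepsilon/\delta .
\]
So each $a\in\A$ is clean for $g'$ with probability $\prod_s(1-4x_s\delta)\ge e^{-16\varepsilon I}\ge M^{-1/2}$. By \eqref{eq:sizes}, one round cannot spoil two grid points. Two given points are thus both clean with probability $\prod_s(1-8x_s\delta)\le\prod_s(1-4x_s\delta)^2$. The number of clean points therefore has variance at most its mean, which is at least $M^{1/2}$. By Chebyshev's inequality, with probability at least $1-GM^{-1/2}$,
\begin{equation}\label{eq:clean}
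\text{no earlier main round of the current level is close.}
\end{equation}

Let $W$ be the sum of $x_s$ over the close main rounds of earlier levels. The targets are independent of the censored $Z_s$ of those rounds. Each level $l'$ has $GI^2$ episodes, and each of them has $\sum_sx_s^2=\varepsilon v_{l'}$. Hence
\[
\E[W]=4\delta\sum_sx_s^2=4\delta\varepsilon GI^2\sum_{l'<l}v_{l'}\le\frac{8\varepsilon GI^2x}\Lambda .
\]
By Markov's inequality and the choice of $\Lambda$, with probability at least $1-1/160$,
\begin{equation}\label{eq:light}
W\le\alpha x/8 .
\end{equation}
Finally, the probability that some round of the episode itself is close is at most $4nx\delta=1/256$.

Call a round $t$ of the episode \emph{regular} if $t\le T$, all coordinates pinned so far are sound, \eqref{eq:clean} and \eqref{eq:light} hold, and no earlier round of the episode is close. This is determined before round $t$. For large $M$, all $n$ rounds are regular with probability at least
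\[
1-\frac2M-M^{-1/6}-\frac1{160}-\frac1{256}\ge\frac{23}{24}.
\]

\emph{Step 2: the slope is often small.} In a main round, the increment of $S$ is at most $x$ in absolute value, and its conditional mean has the sign of $\sigma_t$. Hence $\E[S_t^2\mid\F_{t-1}]\le S_{t-1}^2+x^2$, and any one episode increases $\E|S|$ by at most $x\sqrt n\le M^{-2}$. A change of targets changes $S$ by at most $\sum_sx_s\ind[0\le Z_s\le M^{-4}]$, whose mean is at most $M^{-4}\cdot P\varepsilon M^2\le1/M$. Since $S$ starts at $0$ and there are at most $M$ episodes, $\E|S|\le2$ at the start of every episode.

Put $\bar x:=(1-\alpha)x\ge\alpha x$, and call round $t$ \emph{balanced} if $|S_{t-1}|\le3\bar x/4$. In an unbalanced round, $|S|$ falls by at least $\bar x/2$ with probability at least $0.85$, and otherwise rises by at most $\bar x$. Its conditional drift is thus at most $-\bar x/4$. In a balanced round it rises by at most $\bar x$. If $n_b$ is the expected number of balanced rounds in the episode, then
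\[
0\le2-(n-n_b)\bar x/4+n_b\bar x .
\]
Since $n\bar x\ge\varepsilon M$, this gives $n_b\ge n/6$ for large $M$. With Step 1, the expected number of rounds that are both regular and balanced is at least $n/6-n/24=n/8$.

\emph{Step 3: regret in such a round.} Let $t$ be regular and balanced. Define the convex function
\[
\phi(z):=\min\{L_t(\theta):\theta\in\Theta,\ \theta_m=z\}.
\]
Let $\mathcal B$ be the following box in the coordinates other than $m$: every pinned coordinate is within $\eta$ of the point where it was last pinned, and every coordinate not yet used is $0$. Then $\mathcal B\times[-\delta,\delta]\subset\Theta$. Unused coordinates do not enter $L_t$. So by \eqref{eq:clip}, for $|z|\le\delta$ the value $\phi(z)$ is the minimum of $L_t$ over $\mathcal B\times\{z\}$.

On $\mathcal B\times[-\delta,\delta]$ we have $|x_s\theta_m+\theta_{g_s}-a_{g_s}|\le2x_s\delta$, by \eqref{eq:sizes}. On this set, the slope in $\theta_m$ of the loss of a main round $s$ therefore equals its summand in $S_t$ if $s$ is not close. If $s$ is close, the two differ by at most $x_s$.

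Consider the events $\{Y_t<0.85\}$ and $\{Y_t>0.95\}$. Each has conditional probability at least $1/20$, and on each of them round $t$ is not close. They give $S_t=S_{t-1}+\sigma_t\bar x$ and $S_t=S_{t-1}-\sigma_t\alpha x$, respectively. As the round is balanced, one of these two values is at least $\alpha x/4$ and the other is at most $-\alpha x/4$.

Let $z_t$ be the $m$-th coordinate of the point used by the QSL, which is chosen before $Y_t$ is drawn. Suppose $z_t\ge0$, and take the event on which $S_t\ge\alpha x/4$. By regularity, $L_t$ has slope at least $\alpha x/8$ in $\theta_m$ throughout $\mathcal B\times[-\delta,\delta]$. Hence $\phi(0)-\phi(-\delta)\ge\alpha x\delta/8$. By convexity $\phi(z_t)\ge\phi(0)$, and so
\[
r_t\ge\phi(z_t)-\phi(-\delta)\ge\alpha x\delta/8 .
\]
The case $z_t<0$ is symmetric, using the other event. Thus $\E[r_t\mid\F_{t-1}]\ge\alpha x\delta/160$. By Step 2, the episode contributes at least $(n/8)\,\alpha x\delta/160=\alpha\varepsilon/1280$ to $\E[\Reg_T]$, as required.
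\end{proof}

\subsection{Infinite-library setting}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Lemma~\ref{lem:decomp} applies with $\|\psi\|_t:=|\psi(X_t)|$ and $\tau_t=0$.

(a) Fix $w,\eta,\gamma\in(0,1)$. Take a finite $w/12$-net of $\Psi$, and partition $\mathcal X$ according to the values of its members, rounded down to multiples of $w/12$. This gives $m=m(w)$ cells, on each of which every $\psi\in\Psi$ oscillates by at most $w/4$.

Take also an $\eta$-net of $\Psi$, of size $N$, and put $x:=\log(N^2/\gamma)$. By \eqref{eq:tent}, $\E[\Delta_s(\psi,\psi')\mid\F_{s-1}]\ge(c/4)\|\psi-\psi'\|_s^2$. Apply Lemma~\ref{lem:tail} with $\mu=1$ to each pair of net points, as in Lemma~\ref{lem:uniform}. With probability at least $1-\gamma$, for all $t$ and all $\psi,\psi'\in\Psi$,
\[
\frac c4\sum_{s\le t}\|\psi-\psi'\|_s^2\le2\sum_{s\le t}\Delta_s(\psi,\psi')+2x+9\eta t .
\]
Use this for the pair $\psi_t,\psi_t^*$, whose midpoint gaps sum to at most $1$. If $t\le T$ and $w_t\ge w$, then $|\psi_t-\psi_t^*|\ge w/2$ on the whole cell of $X_t$. That cell has therefore been visited at most $16(2+2x+9\eta T)/(cw^2)$ times up to time $t$. It follows that
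\[
0\le\Reg_T\le\sum_{t\le T}w_t\le wT+\frac{16m\,(2+2x+9\eta T)}{cw^2}.
\]
Divide by $T$ and let $T\to\infty$. Then let $\gamma$, $\eta$ and $w$ tend to zero, in this order. This gives almost sure convergence. Convergence in expectation follows because $\Reg_T\le T$.

(b) There are $\varepsilon>0$ and a sequence $(f_k)$ in $\Psi$ whose pairwise supremum distances exceed $2\varepsilon$. By compactness, it has a cluster point $\psi_0\in\Psi$ for pointwise convergence. After discarding at most one term, we can choose points $x_k$ with $|f_k(x_k)-\psi_0(x_k)|>\varepsilon$ for all $k$.

Let $c:=\min\{\alpha,1-\alpha\}/2$. Given the past, let $Y_t$ equal $\psi_0(X_t)$ with probability $1-c$, and be uniform on $[0,1]$ otherwise. This process is noisy, and its conditional $\alpha$-quantile is $\psi_0(X_t)$.

The covariates are chosen in stages. A stage repeats one covariate value $x$, at least once, until $\psi_0(x)$ is an empirical $\alpha$-quantile of the outcomes of that stage. By Hoeffding's inequality, a stage lasts more than $n$ rounds with conditional probability at most $2e^{-2nc^2}$. Its conditional expected length is thus at most some $\nu<\infty$ depending only on $\alpha$. The function $\psi_0$ minimizes the loss of every completed stage, so it minimizes $L_t$ whenever $t$ ends a stage.

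When a stage begins at time $t$, take the first $k$ with $L_{t-1}(f_k)\le L_{t-1}(\psi_0)+c\varepsilon/4$, and use the covariate value $x_k$. Such a $k$ exists because $\psi_0$ is a cluster point and $L_{t-1}$ depends on finitely many function values.

The issued forecast $q$ is at distance more than $\varepsilon/2$ from one of the values $f_k(x_k)$ and $\psi_0(x_k)$. Call that value $z$. With conditional probability at least $c^2\varepsilon/4$, the outcome lies between $q$ and $z$ and within $c\varepsilon/4$ of $z$. On that event, since $c\le1/4$,
\[
r_t\ge\rho_\alpha(Y_t-q)-\rho_\alpha(Y_t-z)-\frac{c\varepsilon}4\ge2c\Big(\frac\varepsilon2-\frac{c\varepsilon}4\Big)-\frac{c\varepsilon}2\ge\frac{c\varepsilon}4 .
\]
So the first round of every stage has $\E[r_t\mid\F_{t-1}]\ge c^3\varepsilon^2/16$. By Markov's inequality, each of the first $\lfloor(T-1)/(2\nu)\rfloor$ stages begins by time $T$ with probability at least $1/2$. Therefore $\liminf_T\E[\Reg_T]/T\ge c^3\varepsilon^2/(64\nu)>0$.
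\end{proof}

\end{document}
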